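# ON THE CENTRAL SPACE OF BAYESIAN MULTI-INDEX MODELS WITH GAUSSIAN COVARIATES: ROOT-n INFERENCE WITHOUT ADDITIVITY OR MIXING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Bayesian multi-index additive model is used to estimate a dimension reduction space, although the regression may not be additive and the Markov chain may not mix. We show that neither failure prevents root-n inference. We assume that the covariates orthogonal to the central space are standard normal and independent of the others, and we fit a fixed number of polynomial ridge functions in fixed dimension. The results hold for the posterior and for a single Metropolis-within-Gibbs run of at least $n^8$ sweeps.

For an arbitrary link, a response with four moments and any starting value, the fitted gradient leaves the central space by only $O_P(n^{-1/2})$, and a conditional Bernstein–von Mises theorem holds. If the initial prediction error is below a fixed threshold, the whole space and its dimension are recovered. With normal errors and a polynomial link, a large enough model and a consistent start give the efficient normal limit and asymptotically exact credible intervals. For normal covariates and a class of entire links, this holds up to an error that vanishes with the initial prediction error. No identifiability condition is needed. In an example, the chain stays in a negligible posterior mode for exponentially many sweeps and still recovers the central space at the root-n rate.

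## CHAPTER 1. INTRODUCTION

A regression with many covariates often depends on a few linear combinations of them. The multi-index model expresses this as

$$\mathrm E(Y\mid X)=g(X)=f(B'X), \tag{1.0-1}$$

where $B$ is a $p\times r$ matrix and $f$ is an unknown link. The smallest possible column space $\mathcal S$ of $B$ is the central mean space (Cook & Li, 2002), which we call the central space. Many estimators of such spaces have followed the work of Li (1991), including gradient methods (Samarov, 1993; Xia et al., 2002; Zhu et al., 2026) and semiparametrically efficient methods (Ma & Zhu, 2014).

Liang (2022) estimated the space and the link together by placing a prior on the projection pursuit model of Friedman & Stuetzle (1981),

$$Y=\mu+f_1(\beta_1'X)+\cdots+f_D(\beta_D'X)+\epsilon. \tag{1.0-2}$$

The argument for this Bayesian multi-index additive model (BMIAM) is that modeling the link helps to estimate $\mathcal S$. In Liang's simulations, $\mathcal S$ is estimated well even when $g$ is not additive. The accompanying theorem, however, concerns prediction under a correct model satisfying the identifiability conditions of Yuan (2011).

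Two difficulties stand between that theorem and the simulations. First, a best additive approximation to $g$ need not be unique or exist, and the information matrix may be singular. The misspecified Bernstein–von Mises (BvM) theory of Kleijn & van der Vaart (2012) therefore does not apply. Second, the posterior is multimodal, so a theorem about it need not describe the computed draws. Belloni & Chernozhukov (2009) and Ascolani et al. (2024) derived fast mixing from approximate normality, and Nickl & Wang (2024) derived it from local log-concavity and a warm start. These properties can fail here.

There are related results on optimization under Gaussian covariates. Mousavi-Hosseini et al. (2023) showed that strong weight decay drives the weights of a neural network into the index space. Tsikouras et al. (2025) obtained this at second-order stationary points with arbitrarily weak decay. Bietti et al. (2023) described the critical points of the population risk with a fully nonparametric link. These works do not give limit distributions for the estimated space. For slowly mixing chains, Balasubramanian et al. (2022) and Liu et al. (2024) showed that a local form of stationarity is reached in polynomial time. Liu et al. used it to obtain constant correlation with a planted signal and asked whether it can give optimal inference.

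In this article, we prove root-n and BvM theorems for $\mathcal S$ directly for the output of the sampler, with (1.0-2) used only as a working model. We assume that the irrelevant covariates are normal and use polynomial ridge functions. Theorem 1 gives the rate and Theorem 2 a conditional normal limit, both for an arbitrary link. Theorem 3 gives efficiency and coverage for normal errors, very smooth links and an accurate start. To our knowledge, these results are new even for the exact posterior.

We borrow three ideas. Gaussian integration by parts is used to locate the index space in the neural network papers above. Proving a BvM theorem by Stein's method along a vector field is the approach of Rosa (2026), who treated the exact posterior. The principle that local arguments survive slow mixing is due to Liu et al. (2024). We add three ingredients:

- a vector field that stays regular at the singular points of (1.0-2);
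- a Hoeffding inequality for a single run that needs no spectral gap;
- a bound on the divergence of the ridge coefficients.

The article is organized as follows. Chapter 2 describes the model and the sampler, Chapter 3 states the results, and Chapter 4 discusses their limits. The proofs are in the appendix.

## CHAPTER 2. THE BMIAM AS A WORKING MODEL

### 2.1 Model Representation and Parametrization

We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$. Write $\mathbb P_n$ for the sample average, $\mathbb G_n=\sqrt n(\mathbb P_n-\mathrm E)$, and $\|\cdot\|$ for the $L^2$ norm under the law of $X$.

Let $h_j$ be the orthonormal Hermite polynomials for the standard normal law. The parameter $\theta=(\beta,\eta)$ consists of unit vectors $\beta_1,\dots,\beta_D$ and coefficients $\eta=(\mu,(\eta_{dj}))$. The fitted function is

$$F(x)=F_\theta(x)=\mu+\sum_{d=1}^Df_d(\beta_d'x),\qquad f_d=\sum_{j=1}^m\eta_{dj}h_j. \tag{2.1-1}$$

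It belongs to the space $\mathcal P_m$ of polynomials of degree at most $m$. Put

$$R(\theta)=\|F-g\|^2,\qquad R_n(\theta)=\mathbb P_n(Y-F)^2,\qquad \delta_{D,m}=\inf_\theta R(\theta).$$

For $a,v\in\mathbb R^p$, let $V_{av}$ be the vector field on the parameter space with velocities

$$\dot\beta_d=(v'\beta_d)\{a-(a'\beta_d)\beta_d\},\qquad \dot\eta_{dj}=j(a'\beta_d)(v'\beta_d)\eta_{dj},\qquad\dot\mu=0.$$

Since $jh_j(t)=th_j'(t)-h_j''(t)$, the chain rule gives

$$V_{av}F=(a'x)\,\partial_vF-\partial_a\partial_vF, \tag{2.1-2}$$

where $\partial_a$ is the directional derivative in $x$. The right side depends on $F$ alone, however $F$ is represented. This identity is the benefit of modeling the ridge functions, since it requires them to move with the indexes.

### 2.2 Likelihood Function and Prior Distributions

The indexes have independent uniform priors on the sphere, and independently $\eta\sim\mathcal N(0,\tau^2I)$ with $\tau$ fixed. With a normal working likelihood of variance $\sigma^2$, the posterior $\pi$ has density proportional to $e^{-H}$, where

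$$H(\theta)=\frac{nR_n(\theta)}{2\sigma^2}+\frac{|\eta|^2}{2\tau^2}. \tag{2.2-3}$$

The value of $\sigma$ may be estimated from the data. Liang (2022) instead used B-splines, uniform priors on hyper-spherical angles, and hyperpriors on the variances.

### 2.3 Sampling from Posterior Distribution

Let $\theta^0=(\beta^0,\eta^0)$ be any starting value, possibly depending on the data. Draw each $\beta_d$ uniformly from the spherical cap of radius $1/n$ about $\beta_d^0$, and draw $\eta$ as in Step 2 below. Then repeat the following sweep.

**Step 1.** For each $d$ and each coordinate plane in turn, propose to rotate $\beta_d$ in that plane. The angle has a fixed symmetric density on the circle that is bounded away from zero. Accept by the Metropolis rule. There are $J=Dp(p-1)/2$ such updates.

**Step 2.** Draw $\eta$ from its normal full conditional distribution.

Let $\theta_t$ be the state after sweep $t$. Throughout, $\nu$ denotes either the posterior $\pi$ or the empirical distribution of one run,

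$$\nu=\frac1T\sum_{t=1}^T\delta_{\theta_t},\qquad T=T_n\ge n^8. \tag{2.3-4}$$

Probability statements refer to both the data and the sampler.

### 2.4 Selection of Dimension and Starting Value

For each draw, let $\hat M=\mathbb P_n(\nabla F\nabla F')$ and $M=\mathrm E(\nabla F\nabla F')$. Define $\hat{\mathcal S}$ as the span of the eigenvectors of $\hat M$ with eigenvalues above $n^{-1/2}$. Let $\hat P$ and $P$ be the projections onto $\hat{\mathcal S}$ and $\mathcal S$.

We say that a run has *accuracy* $\delta$ if $R(\theta^0)\le\delta+o_P(1)$ and $\mathbb P(|\eta^0|\le n^{1/4})\to1$. The posterior has accuracy $\delta$ if $\delta_{D,m}\le\delta$. By Lemma 1, a run attains accuracy $\delta_{D,m}$ from the *pilot start*, which minimizes $R_n$ among $n$ independent prior draws.

## CHAPTER 3. CONSISTENCY AND NORMALITY FOR THE CENTRAL SPACE

### 3.1 Root-n Consistency

Let $B$ and $B_\perp$ be orthonormal bases of $\mathcal S$ and $\mathcal S^\perp$, and put $U=B'X$ and $Z=B_\perp'X$.

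Assumptions:

**A1.** The integers $p,D,m$ are fixed, $1\le r<p$, and $\mathrm EY^4<\infty$.

**A2.** $Z\sim\mathcal N(0,I)$ is independent of $U$. The vector $U$ has a positive continuous density, and $\mathrm Ee^{c|U|}<\infty$ for some $c>0$.

**A3.** Both $\sigma$ and $1/\sigma$ are $O_P(1)$.

Assumption A2 holds for every $\mathcal S$ when $X\sim\mathcal N(0,I)$. No smoothness of $g$ is assumed. The cost of omitting a relevant direction is

$$\delta_*=\inf\{\|F-g\|^2:\ F\text{ a polynomial},\ \partial_vF=0\text{ for some }v\in\mathcal S\setminus\{0\}\}.$$

**Theorem 1.** *Assume A1–A3.*

*(a) For the posterior, and for a run from any starting value,*

$$\int\operatorname{tr}(B_\perp'\hat MB_\perp)\,d\nu=O_P(1/n).$$

*(b) We have $\delta_*>0$. If $\nu$ has accuracy $\delta<\delta_*$, then for every $C_n\to\infty$,*

$$\nu\{\dim\hat{\mathcal S}=r,\ \operatorname{tr}[(\hat P-P)^2]\le C_n/n\}\to1\quad\text{in probability}.$$

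*(c) We have $\delta_{D,m}\to0$ as $D,m\to\infty$. If $r\le2$, then $\delta_{r,m}<\delta_*$ for all large $m$.*

By (a), an eigenvector of $\hat M$ whose eigenvalue is bounded away from zero lies within $O_P(n^{-1/2})$ of $\mathcal S$. A bad start can lose directions, but it cannot create false ones.

When $D=r$, the space in (b) is the span of the sampled indexes. Thus two ridge functions of high enough degree recover the central space of any two-index model satisfying A1–A2. This includes the non-additive Design 7 of Liang (2022) with standardized normal covariates.

### 3.2 Bernstein–von Mises Theorems

Write $\mathcal L_\nu$ for a law under $\nu$ and $d_{BL}$ for the bounded Lipschitz distance. Let $G$ be a $(p-r)\times r$ matrix of independent standard normal variables, independent of the draw. Define

$$W=\sqrt n\,B_\perp'MB,\qquad\Lambda=B'MB,\qquad\xi_n(F)=\mathbb G_n\{(Y-F)\,Z\,(B'\nabla F)'\}.$$

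When $\hat{\mathcal S}$ is the column space of $B+B_\perp\Gamma$, the matrix $\Gamma$ is its local coordinate at $\mathcal S$. Otherwise set $\Gamma=0$. Inverses of singular matrices are also set to zero.

**Theorem 2.** *Assume A1–A3.*

*(a) For the posterior, and for a run from any starting value,*

$$d_{BL}\big(\mathcal L_\nu(F,W),\ \mathcal L_\nu(F,\ \xi_n(F)+\sigma G\Lambda^{1/2})\big)\to0\quad\text{in probability}.$$

*(b) If $\nu$ has accuracy $\delta<\delta_*$, then*

$$d_{BL}\big(\mathcal L_\nu(F,\sqrt n\,\Gamma),\ \mathcal L_\nu(F,\ \xi_n(F)\Lambda^{-1}+\sigma G\Lambda^{-1/2})\big)\to0\quad\text{in probability}.$$

The law of $F$ need not converge, and it may differ between runs. The next theorem shows that this stops mattering when the fit is accurate. Put

$$\Lambda_0=B'\mathrm E(\nabla g\nabla g')B,\qquad \Delta_n=\xi_n(g)\Lambda_0^{-1}.$$

When $X\sim\mathcal N(0,I)$, let $g_j$ be the component of degree $j$ in the Hermite expansion of $g$.

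**Theorem 3.** *Assume A1–A3 and $Y=g(X)+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma_0^2)$ is independent of $X$ and $\sigma_0>0$. Suppose that $\nu$ has accuracy $\delta$ and $|\sigma^2-\sigma_0^2|\le\delta+o_P(1)$. In the two cases below, let*

$$\rho_n=d_{BL}\big(\mathcal L_\nu(\sqrt n\,\Gamma-\Delta_n),\ \mathcal L(\sigma_0G\Lambda_0^{-1/2})\big).$$

*(a) If $\delta=0$, then $\rho_n\to0$ in probability. The posterior and the pilot start have accuracy $0$ whenever $g\in\mathcal P_m$ and $D\ge\binom{m+r-1}{m}$.*

*(b) Suppose that $X\sim\mathcal N(0,I)$ and $\sum_j2^j\|g_j\|<\infty$. For every $\gamma>0$ there is $\bar\delta>0$, depending only on $\gamma,g,p,\sigma_0$, such that*

$$\limsup_n\mathbb P(\rho_n>\gamma)\le\gamma$$

*for all $D$ and $m$, whenever $\delta\le\bar\delta$.*

The choice $\sigma^2=R_n(\theta^0)$, for a start of accuracy $\delta$, satisfies the variance condition. Part (b) covers finite sums of products of polynomials, exponentials and sinusoids of linear forms. An example is $e^{x_1}\cos x_2$, which is not a finite sum of ridge functions. In (b), the approximation error need not decrease with $n$.

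The limit is efficient. If the link $f$ were known, the score for $\Gamma$ in the model $f(U+\Gamma'Z)$ would be $\sigma_0^{-2}\epsilon Z\nabla f(U)'$. The inverse information is then the covariance of $\sigma_0G\Lambda_0^{-1/2}$.

The center $\Delta_n$ converges to the same normal law. Consider a smooth real function of the subspace with nonzero derivative at $\mathcal S$. By the delta method, its equal-tailed credible intervals have asymptotically exact coverage in case (a). In case (b), their limiting coverage error tends to zero with $\delta$.

### 3.3 A Run That Does Not Mix

**Proposition 1.** *Let $p\ge3$, $X\sim\mathcal N(0,I)$, $D=2$, $m=100$, $\sigma=1$, and $Y=g(X)+\epsilon$ with independent standard normal error, where*

$$g(x)=h_3(x_1)+h_4(x_2)+2h_m\{(x_1+x_2)/\sqrt2\}.$$

*Start from $\beta^0=(e_1,e_2)$, $f_1=h_3$, $f_2=h_4$ and $\mu=0$. There are $c>0$ and a set $\mathcal T$ such that $\pi(\mathcal T)\to0$ in probability, while with probability tending to one the chain stays in $\mathcal T$ for $e^{cn}$ sweeps. Nevertheless, the conclusions of Theorems 1(b) and 2(b) hold for $n^8\le T\le e^{cn}$.*

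## CHAPTER 4. DISCUSSION

Under A2, inference on the central space needs neither a correct additive model nor a chain in equilibrium. This assumption cannot be replaced by the linearity condition of sliced inverse regression. Let $X$ be uniform on the unit ball of $\mathbb R^5$ and $g=x_1^2+\dots+x_4^2$. Then

$$\mathrm E(g\mid\beta'X=t)=\text{const}+t^2(7|P\beta|^2-4)/6,$$

so the best single index is orthogonal to $\mathcal S$.

The results have other limits. The exponent 8 does not depend on $p$, $D$ or $m$, but the constants do, and we have not optimized either. For a general link, Theorem 2 does not imply correct coverage, because the approximation error contributes to the variance of $\xi_n(F)$. Identity (2.1-2) is not available for B-splines with fixed knots. We leave splines, growing dimension and categorical likelihoods to future research.

## BIBLIOGRAPHY

Ascolani, F., Roberts, G. O., & Zanella, G. (2024). Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.

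Balasubramanian, K., Chewi, S., Erdogdu, M. A., Salim, A., & Zhang, M. (2022). Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo. *Conference on Learning Theory*.

Belloni, A., & Chernozhukov, V. (2009). On the computational complexity of MCMC-based estimators in large samples. *The Annals of Statistics*, *37*, 2011–2055.

Bietti, A., Bruna, J., & Pillaud-Vivien, L. (2023). On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793.

Cook, R. D., & Li, B. (2002). Dimension reduction for conditional mean in regression. *The Annals of Statistics*, *30*, 455–474.

Friedman, J. H., & Stuetzle, W. (1981). Projection pursuit regression. *Journal of the American Statistical Association*, *76*, 817–823.

Janson, S. (1997). *Gaussian Hilbert spaces*. Cambridge University Press.

Kleijn, B. J. K., & van der Vaart, A. W. (2012). The Bernstein–von Mises theorem under misspecification. *Electronic Journal of Statistics*, *6*, 354–381.

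Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. *The Annals of Applied Probability*, *8*, 849–867.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, *86*, 316–327.

Liang, Z. (2022). *On the Bayesian multiple index models*. Ph.D. dissertation, Temple University.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., & Wu, D. X. (2024). Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

Ma, Y., & Zhu, L. (2014). On estimation efficiency of the central mean subspace. *Journal of the Royal Statistical Society, Series B*, *76*, 885–901.

Mousavi-Hosseini, A., Park, S., Girotti, M., Mitliagkas, I., & Erdogdu, M. A. (2023). Neural networks efficiently learn low-dimensional representations with SGD. *International Conference on Learning Representations*.

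Nickl, R., & Wang, S. (2024). On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *Journal of the European Mathematical Society*, *26*, 1031–1112.

Rosa, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

Samarov, A. M. (1993). Exploring regression structure using nonparametric functional estimation. *Journal of the American Statistical Association*, *88*, 836–847.

Tsikouras, N., Pantis, Y., Mitliagkas, I., & Tzamos, C. (2025). A derandomization framework for structure discovery: Applications in neural networks and beyond. arXiv:2510.19382.

van den Dries, L. (1998). *Tame topology and o-minimal structures*. Cambridge University Press.

Xia, Y., Tong, H., Li, W. K., & Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. *Journal of the Royal Statistical Society, Series B*, *64*, 363–410.

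Yuan, M. (2011). On the identifiability of additive index models. *Statistica Sinica*, *21*, 1901–1911.

Zhu, L., Davis, D., Drusvyatskiy, D., & Fazel, M. (2026). Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082.

## APPENDIX

### A.1 Preliminaries

The space $\mathcal P_m$ has finite dimension. Hence, for large $\kappa$, the following bounds hold for all $F,\varphi\in\mathcal P_m$ with probability as close to one as desired:

$$\kappa^{-1}\le\sigma\le\kappa,\quad\mathbb P_nY^2\le\kappa,\quad|\mathbb G_n(Y\varphi)|\le\kappa\|\varphi\|,\quad|\mathbb G_n(F\varphi)|\le\kappa\|F\|\|\varphi\|. \tag{A-1}$$

It suffices to work along an arbitrary sequence of data sets and starting values satisfying (A-1). When a run is assumed accurate, we may also take $R(\theta^0)\le\delta+o(1)$ and $|\eta^0|\le n^{1/4}$. Constants $c,C$ may depend on $\kappa$ and the model, but not on $n$ or the sequence.

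Let $\mathbb E$ denote expectation over the sampler and put $Q=\mathbb E\nu$. The symbols $O_Q$ and $o_Q$ refer to probability under $Q$.

For large $n$, (A-1) gives $\|F\|^2/2\le\mathbb P_nF^2\le2\|F\|^2$, and hence $M/2\preceq\hat M\preceq2M$. It also gives

$$R_n(\theta)-R_n(\tilde\theta)=R(\theta)-R(\tilde\theta)+O\{n^{-1/2}(1+R(\theta)+R(\tilde\theta))\}. \tag{A-2}$$

For any vector field $V$ on the parameter space, differentiating (2.2-3) yields

$$\sigma^2VH=\tfrac n2VR-\sqrt n\,\mathbb G_n\{(Y-F)VF\}+\sigma^2\tau^{-2}\eta'V\eta. \tag{A-3}$$

Number the updates in Step 1 by $k=1,\dots,J$, and give Step 2 the number $0$. Let $K_k$ be the kernel of update $k$. Let $\pi_k$ be conditional expectation under $\pi$ given everything that this update leaves fixed.

If update $k$ rotates $\beta_d$ in the plane $(i,l)$, let $L_k$ be the vector field $\dot\beta_d=(e_ie_l'-e_le_i')\beta_d$. The norms of $F$, $L_kF$ and $L_k^2F$ are at most $C|\eta|$. Therefore

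$$|L_kH|+|L_k^2H|+|\eta||\nabla_\eta H|\le Cn(1+|\eta|^2). \tag{A-4}$$

Under $Q$, the law of $\eta$ given $\beta$ is the full conditional $\mathcal N(\bar\eta,\Omega^{-1})$, where $\Omega\preceq CnI$. Thus $\chi=(\eta-\bar\eta)'\Omega(\eta-\bar\eta)$ has the $\chi^2_{Dm+1}$ law. We have $H=H(\beta,\bar\eta)+\chi/2$ and

$$H(\beta,\bar\eta)+\bar\eta'\Omega\bar\eta/2=H(\beta,0)\le Cn.$$

Since $\nabla_\eta H=\Omega(\eta-\bar\eta)$, it follows that

$$|\eta|^2+n\|F\|^2\le C(n+\chi),\qquad|\nabla_\eta H|^2\le Cn\chi,\qquad|\eta'\nabla_\eta H|\le\chi+C\sqrt{n\chi}. \tag{A-5}$$

**Lemma 1.** *The initial law of the chain has density at most $e^{Cn}$ with respect to $\pi$. If $|\eta^0|\le n^{1/4}$, then the initial state and the state after any update satisfy, for $\gamma>0$,*

$$\mathbb P\{R_n(\theta)>R_n(\theta^0)+\gamma\}\le\exp\{C\sqrt n-n\gamma/(2\sigma^2)\}. \tag{A-6}$$

*If $\nu$ has accuracy $\delta$, then $R\le\delta+o_Q(1)$. The pilot start has accuracy $\delta_{D,m}$.*

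*Proof.* Let $z(\beta)$ be the integral of $e^{-nR_n/(2\sigma^2)}$ against the prior of $\eta$, and let $z\le1$ be its average over $\beta$. The initial density with respect to $\pi$ is at most $Cn^{D(p-1)}z/z(\beta)$ on the caps and is zero elsewhere. Integration over $|\eta|\le1$ gives $z(\beta)\ge e^{-Cn}$, which proves the first claim.

Now let $|\eta^0|\le n^{1/4}$. For $\beta$ in the caps and $|\eta-\eta^0|\le1/n$, we have $|R_n(\theta)-R_n(\theta^0)|\le Cn^{-1/2}$. This ball has prior mass at least $e^{-C\sqrt n}$. Hence, on the caps,

$$z(\beta)\ge\exp\{-nR_n(\theta^0)/(2\sigma^2)-C\sqrt n\}.$$

An upper bound on a density is preserved by every $\pi$-invariant kernel, and $\pi(R_n>s)\le z^{-1}e^{-ns/(2\sigma^2)}$. This proves (A-6).

Integrating the last display over the caps bounds $z$ from below. Thus (A-6) also holds under $\pi$, with any fixed parameter in place of $\theta^0$. The claim about $R$ now follows from (A-2).

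Finally, with probability tending to one, all $n$ prior draws have $|\eta|\le n^{1/4}$ and one of them lies in the open set $\{R<\delta_{D,m}+\gamma\}$. Another use of (A-2) proves the last claim. □

### A.2 Integration by Parts Along One Run

The next lemma uses the operator norm method for Markov chains (see Lezaud, 1998). A conditional centering replaces the usual spectral gap.

**Lemma 2.** *Let $\mathcal E$ be an event determined by $\eta$. Suppose that $K_k(\theta,\cdot)\ge\alpha\pi_k(\theta,\cdot)$ on $\mathcal E$ for all $k\ge1$, where $0<\alpha<1$. Let $|\psi|\le1_{\mathcal E}$ and $\pi_k\psi=0$ for some $k\ge1$. If the initial density with respect to $\pi$ is at most $\rho$, then for $0<\gamma\le1$,*

$$\mathbb P\Big(\Big|\frac1T\sum_{t=1}^T\psi(\theta_t)\Big|>\gamma\Big)\le2\rho\exp\Big(-\frac{\alpha\gamma^2T}{40J}\Big).$$

*Proof.* Norms in this proof are those of $L^2(\pi)$. A sweep has kernel $K=K_1\cdots K_JK_0$. For $\|f\|=1$, define

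$$u_{J+1}=K_0f,\qquad u_i=K_iu_{i+1},\qquad u=u_1=Kf,\qquad s^2=1-\|u\|^2,$$

with $s\ge0$.

For $i\ge1$, the kernel $K_i$ commutes with the orthogonal projection $1_{\mathcal E}(I-\pi_i)$. Its norm on the range of this projection is at most $1-\alpha$, because $(K_i-\alpha\pi_i)/(1-\alpha)$ is a Markov kernel on $\mathcal E$ that preserves the restriction of $\pi$. Put $a_i=\|1_{\mathcal E}(I-\pi_i)u_{i+1}\|$. Then

$$\alpha a_i^2\le\|u_{i+1}\|^2-\|u_i\|^2,\qquad\|1_{\mathcal E}(u_i-u_{i+1})\|\le2a_i,\qquad\|1_{\mathcal E}(I-\pi_i)u_i\|\le a_i.$$

Consequently $\|1_{\mathcal E}(I-\pi_k)u\|\le2\sum_ia_i\le2s\sqrt{J/\alpha}$. Since $\pi_k\psi=0$,

$$\int\psi u^2d\pi=\int\psi(u-\pi_ku)(u+\pi_ku)\,d\pi\le4s\sqrt{J/\alpha}.$$

For $0\le\lambda\le1/2$, we have $e^{2\lambda\psi}\le1+2\lambda\psi+4\lambda^2$. Therefore

$$\|e^{\lambda\psi}Kf\|^2\le1-s^2+8\lambda s\sqrt{J/\alpha}+4\lambda^2\le1+20\lambda^2J/\alpha.$$

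For a stationary chain, the expectation of $\exp\{\lambda\sum_t\psi(\theta_t)\}$ is $\int(e^{\lambda\psi}K)^T1\,d\pi$, which is at most $\exp(10\lambda^2JT/\alpha)$. Changing the initial law costs a factor $\rho$. Apply Markov's inequality to $\pm\psi$ with $\lambda=\alpha\gamma/(20J)$. □

**Lemma 3.** *If $|\psi|\le Cn(1+|\eta|^2)$ and $\pi_k\psi=0$ for some $k\ge0$, then $\mathbb E|\nu\psi|\to0$.*

*Proof.* For the posterior, $\nu\psi=0$. For a run with $k=0$, the $\psi(\theta_t)$ are martingale differences with second moments at most $Cn^4$, by (A-5). Thus $\mathbb E|\nu\psi|\le Cn^2/\sqrt T$.

For $k\ge1$, take $\mathcal E=\{|\eta|^2\le C_1n\}$ with $C_1$ large. By (A-5), $Q(|\psi|1_{\mathcal E^c})$ is exponentially small. On $\mathcal E$, (A-4) shows that the conditional density $\varpi$ of each rotation angle has a $Cn^2$-Lipschitz logarithm. Hence $\sup\varpi\le Cn^2$. The density of an accepted move from $x$ to $y$ is at least

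$$c\min\{1,\varpi(y)/\varpi(x)\}\ge c\,\varpi(y)/\sup\varpi.$$

Lemma 2 therefore applies to $\psi1_{\mathcal E}/(Cn^2)$ with $\alpha=cn^{-2}$ and $\rho=e^{Cn}$. Taking $\gamma=n^{-9/4}$ gives

$$\mathbb E|\nu(\psi1_{\mathcal E})|\le Cn^{-1/4}+Cn^2\exp(Cn-cn^{3/2})\to0.\qquad\square$$

Let $V$ be a fixed linear combination of the fields $V_{av}$. It has the form $\sum_kw_kL_k+b'\nabla_\eta$. Indeed, for $V_{av}$ and the update $(d,i,l)$, we take $w_k=(v'\beta_d)(a_i\beta_{dl}-a_l\beta_{di})$. The $w_k$ are polynomials in $\beta$, $|b|\le C|\eta|$, and $\operatorname{div}V$ is bounded.

Let $u$ be a $C^1$ function of $F$ with $|u|\le C$ and gradient at most $C\sqrt n$. Define

$$\psi_k=uw_kL_kH-L_k(uw_k)\quad(k\ge1),\qquad\psi_0=ub'\nabla_\eta H-\operatorname{div}_\eta(ub).$$

Integration by parts gives $\pi_k\psi_k=0$, and (A-4) gives the bound required by Lemma 3. Summing over $k$, we obtain

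$$\mathbb E\,|\nu(uVH-Vu-u\operatorname{div}V)|\to0. \tag{A-7}$$

### A.3 Proof of Theorem 1

(a) Let $a\perp\mathcal S$. By A2, multiplication by $a'x$ minus $\partial_a$ is the adjoint of $\partial_a$, and $\partial_ag=0$. Hence (2.1-2) gives $V_{av}R=2a'Mv$. Put $N=\sum_{d,j}j\eta_{dj}^2\beta_d\beta_d'\succeq0$. Then (A-3) becomes

$$\sigma^2V_{av}H=n\,a'Mv-\sqrt n\,\mathbb G_n\{(Y-F)V_{av}F\}+\sigma^2\tau^{-2}a'Nv. \tag{A-8}$$

Take $v=a$ and $u=1$ in (A-7). By (2.1-2) and finite dimension, $\|V_{aa}F\|\le C\|\partial_aF\|$. Therefore

$$Q\big(n\|\partial_aF\|^2+\sigma^2\tau^{-2}a'Na\big)\le C+C\sqrt n\,Q\{(1+\|F\|)\|\partial_aF\|\}.$$

By (A-5), $Q\|F\|^2\le C$. Apply the Cauchy–Schwarz inequality and sum over the columns of $B_\perp$. With $\omega^2=\operatorname{tr}(B_\perp'MB_\perp)$, we get

$$Q\omega^2\le C/n,\qquad Q\operatorname{tr}(B_\perp'NB_\perp)\le C. \tag{A-9}$$

Since $\hat M\preceq2M$, this proves (a).

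(b) Choose polynomials $F_k$ and unit vectors $v_k\in\mathcal S$ with $\partial_{v_k}F_k=0$ and $\|F_k-g\|^2\to\delta_*$. Replacing $F_k$ by $\mathrm E(F_k\mid U)$, we may assume that it is a polynomial in $U$. Along a subsequence, $v_k\to v$ and $F_k\to F_\infty$ weakly in $L^2$.

The density of $X$ is positive and continuous, so $\partial_vF_\infty=0$ as a distribution. The minimality of $\mathcal S$ forces $F_\infty\ne g$. Hence $\delta_*\ge\|F_\infty-g\|^2>0$.

Fix $\delta'\in(\delta,\delta_*)$. On the compact set $\{F\in\mathcal P_m:\|F-g\|^2\le\delta'\}$, the matrix $\Lambda$ is positive definite. By Lemma 1,

$$Q(\Lambda\succeq cI)\to1. \tag{A-10}$$

On this event, the minimax formula for eigenvalues gives $\lambda_r(\hat M)\ge c/2$ and $\lambda_{r+1}(\hat M)\le2\omega^2$. With $Q$-probability tending to one, we therefore have $\dim\hat{\mathcal S}=r$ and $\hat M\succeq(c/2)\hat P$. In that case

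$$\operatorname{tr}[(\hat P-P)^2]=2\operatorname{tr}(B_\perp'\hat PB_\perp)\le C\omega^2.$$

Now apply (A-9).

(c) The exponential moment in A2 makes polynomials dense in $L^2(U)$. Every polynomial is a finite sum of ridge polynomials. This proves the first claim and the case $r=1$.

If $r=2$, each $F_k$ above is a single ridge polynomial. By density, there is a ridge polynomial $\varphi$ with $\|\varphi\|=1$ and $c_0=\langle g-F_\infty,\varphi\rangle\ne0$. Then $\|g-F_k-c_0\varphi\|^2\to\delta_*-c_0^2$, so $\delta_{2,m}<\delta_*$ for large $m$. □

### A.4 Proof of Theorem 2

The coefficients may diverge when indexes merge. The next lemma shows that they diverge slowly enough for the prior term in (A-8) to be negligible.

**Lemma 4.** *For the posterior and for every starting value, $Q|\eta|^2=o(n)$.*

*Proof.* Let $\zeta(t)=t/\sqrt{1+t^2}$, so that $t\zeta(t)\ge|t|-1$. Apply Lemma 3 to

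$$\psi=\zeta(L_kH/n)\,L_kH-\zeta'(L_kH/n)\,L_k^2H/n,$$

which satisfies $\pi_k\psi=0$. Together with (A-4) and (A-5), this gives $Q|L_kH|\le Cn$. Now use (A-3) and (A-5) with the fields $L_k$, the coordinate fields in $\eta$, and $\eta'\nabla_\eta$. We obtain

$$|\nabla_\beta R|=O_Q(1),\qquad|\eta||\nabla_\eta R|=O_Q(1),\qquad\eta'\nabla_\eta R=-\frac{2\sigma^2|\eta|^2}{n\tau^2}+O_Q(n^{-1/2}), \tag{A-11}$$

where $\nabla_\beta$ is the gradient on the product of spheres.

We claim that, for any $c_1,C_1>0$, the set

$$\mathcal A=\{|\nabla_\beta R|\le C_1,\ |\eta||\nabla_\eta R|\le C_1,\ \eta'\nabla_\eta R\le-c_1\}$$

is bounded. It is semialgebraic, because $R$ is a polynomial in $\theta$. If it were unbounded, semialgebraic choice would give a semialgebraic curve $\theta(t)\in\mathcal A$ with $|\eta(t)|=t$, of class $C^1$ for large $t$ (van den Dries, 1998).

A bounded semialgebraic function $y$ satisfies $t\dot y(t)\to0$: the limit exists in $[-\infty,\infty]$, and a nonzero limit would make $y$ unbounded. Applying this to the coordinates of $\beta(t)$ and $\eta(t)/t$ gives $t\dot\beta\to0$ and $t\dot\eta=\eta+o(t)$. Hence, for large $t$,

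$$t\frac{d}{dt}R(\theta(t))=\eta'\nabla_\eta R+o(1)\le-c_1/2.$$

This contradicts $R\ge0$ and proves the claim.

Fix $\gamma>0$. By (A-11), the event $\{|\eta|^2>\gamma n\}$ is contained in such a set $\mathcal A$, apart from an event of arbitrarily small limiting probability. Since $\mathcal A$ is bounded, $Q(|\eta|^2>\gamma n)\to0$. Finally, $|\eta|^2/n$ is uniformly integrable by (A-5). □

*Proof of Theorem 2(a).* Let $a_i$ and $v_l$ be the columns of $B_\perp$ and $B$. Fix a $(p-r)\times r$ matrix $t$ and a compactly supported $C^1$ function $\phi$ on $\mathcal P_m$. Put

$$V=\sum_{i,l}t_{il}V_{a_iv_l},\qquad A=\operatorname{tr}[t'\{W-\xi_n(F)\}],\qquad s=\sigma^2\operatorname{tr}(t\Lambda t'),$$

$$\varrho=\omega+n^{-1/2}+n^{-1/2}\sum_{i,l}|a_i'Nv_l|.$$

Since $|a_i'Nv_l|^2\le m|\eta|^2a_i'Na_i$, Lemma 4 and (A-9) give $Q\varrho\to0$.

The following estimates are uniform for $F$ in the support of $\phi$. By (2.1-2),

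$$VF=\sum_{i,l}t_{il}(a_i'x)\partial_{v_l}F+O(\omega),\qquad\partial_{a_i}VF=\sum_lt_{il}\partial_{v_l}F+O(\omega),$$

with remainders measured in $\mathcal P_m$. Consequently,

$$V(a_i'Mv_l)=\langle\partial_{a_i}VF,\partial_{v_l}F\rangle+\langle\partial_{a_i}F,\partial_{v_l}VF\rangle=(t\Lambda)_{il}+O(\omega).$$

Also $V\xi_n(F)$, $Vs$ and $V\phi(F)$ are bounded. These facts and (A-8) give

$$\sigma^2n^{-1/2}VH=A+O(\varrho),\qquad\sigma^2n^{-1/2}VA=s+O(\varrho). \tag{A-12}$$

Define

$$\Phi(x,s)=\mathrm i\int_0^1\exp\{\mathrm iyx-(1-y^2)s/2\}\,dy.$$

For $s\ge0$, this function and its first derivatives are bounded by one. Differentiating the integrand in $y$ shows that

$$x\Phi-s\,\partial_x\Phi=e^{\mathrm ix}-e^{-s/2}.$$

The real and imaginary parts of $u=\phi(F)\Phi(A,s)$ are admissible in (A-7). By (A-12),

$$\sigma^2n^{-1/2}(uVH-Vu-u\operatorname{div}V)=\phi(F)(e^{\mathrm iA}-e^{-s/2})+O(\varrho).$$

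Therefore

$$\mathbb E\,|\nu\{\phi(F)(e^{\mathrm iA}-e^{-s/2})\}|\to0. \tag{A-13}$$

We have $|W|\le C\sqrt n\,\omega\|F\|$. By (A-1), (A-5) and (A-9), the random measures $\mathcal L_\nu(F,W-\xi_n(F))$ and $\mathcal L_\nu(F,\sigma G\Lambda^{1/2})$ have tight means, so they are jointly tight. Apply (A-13) to a countable determining family of pairs $(\phi,t)$. The two measures then coincide almost surely in every joint subsequential limit, so their distance tends to zero in probability.

The maps $(F,w)\mapsto(F,w+\xi_n(F))$ are uniformly Lipschitz on bounded sets. This proves (a).

*Proof of Theorem 2(b).* By the proof of Theorem 1(b), $\hat{\mathcal S}$ is the column space of $B+B_\perp\Gamma$ with $Q$-probability tending to one, and $\Gamma=O_Q(n^{-1/2})$. Write $\hat M$ in blocks relative to $(B,B_\perp)$. Since $\hat{\mathcal S}$ is invariant under $\hat M$,

$$\hat M_{21}+\hat M_{22}\Gamma=\Gamma(\hat M_{11}+\hat M_{12}\Gamma).$$

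By (A-1) and (A-9),

$$\hat M_{11}=\Lambda+o_Q(1),\qquad\hat M_{21}=n^{-1/2}W+O_Q(1/n),\qquad\hat M_{22}=O_Q(1/n).$$

With (A-10), these give $\sqrt n\,\Gamma=W\Lambda^{-1}+o_Q(1)$. Part (b) now follows from (a). □

### A.5 Proof of Theorem 3

In both cases, $\Lambda_0$ is positive definite by the minimality of $\mathcal S$.

(a) If $\delta=0$, then $g\in\mathcal P_m$ and $\|F-g\|=o_Q(1)$ by Lemma 1. Hence $\Lambda=\Lambda_0+o_Q(1)$ and $\xi_n(F)=\xi_n(g)+o_Q(1)$. Apply Theorem 2(b).

For the last claim, choose $\binom{m+r-1}m$ linear forms on $\mathcal S$ whose $m$th powers span the homogeneous polynomials of degree $m$ on $\mathcal S$. Differentiation shows that their lower powers span the lower degrees. Thus $\delta_{D,m}=0$.

(b) Take $\delta<\delta_*$. For $j\ge1$, the Hermite component of $F$ of degree $j$ is $F_j=\sum_d\eta_{dj}h_j(\beta_d'x)$, and $F_0=\mu$. Apply (A-3) to the field that rescales the coefficients of degree $j$. By (A-5) and Lemma 4,

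$$|\langle F_j-g_j,F_j\rangle|\le C\Big\{\frac{|\eta||\nabla_\eta H|+|\eta|^2}{n}+\frac{1+\|F\|^2}{\sqrt n}\Big\}=o_Q(1).$$

Define a set that does not depend on $D$ or $m$:

$$\mathcal K_\delta=\{F\text{ a polynomial in }U:\ \|F-g\|^2\le\delta,\ \|F_j\|\le\|g_j\|\text{ for all }j\}.$$

The preceding bound, (A-9), Lemma 1 and compactness show that the distance from $F$ to $\mathcal K_\delta\cap\mathcal P_m$ is $o_Q(1)$. Thus the draws inherit the smoothness of $g$.

On $\mathcal K_\delta$ we have $\|F_j-g_j\|\le c_j:=\min(2\|g_j\|,\sqrt\delta)$. By dominated convergence, $q(\delta)=\sum_j2^jc_j\to0$ as $\delta\to0$.

From now on, constants depend only on $g,p,\sigma_0$, and expectations are over the data. We claim that

$$\sup_{\mathcal K_\delta}|\Lambda-\Lambda_0|\le Cq(\delta),\qquad\mathrm E\sup_{\mathcal K_\delta}|\xi_n(F)-\xi_n(g)|\le Cq(\delta). \tag{A-14}$$

The first bound follows from $\|\nabla\varphi_j\|=\sqrt j\|\varphi_j\|$ for a Hermite component $\varphi_j$. For the second, write $\nabla_u=B'\nabla$ and

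$$\xi_n(F)-\xi_n(g)=\mathbb G_n[\epsilon Z\{\nabla_u(F-g)\}']+\mathbb G_n[(g-F)Z(\nabla_uF)'].$$

Expand in the orthonormal Hermite basis $(h_{\mathbf i})$ of $L^2(U)$. There are at most $(j+1)^r$ basis functions of degree $j$. Gaussian hypercontractivity states that $\|\varphi\|_{L^4}\le3^{j/2}\|\varphi\|$ for a Hermite component of degree $j$ (Janson, 1997). In particular, the expansions of $g$ and $\nabla g$ converge in $L^4$.

By the Cauchy–Schwarz inequality within each pair of degrees, the expected supremum of the second term is at most

$$\sum_{j,l}c_j\|g_l\|\Big(p\sum_{|\mathbf i|=j,\,|\mathbf k|=l}\mathrm E\,h_{\mathbf i}^2|\nabla h_{\mathbf k}|^2\Big)^{1/2}\le\sum_{j,l}c_j\|g_l\|\big\{p\,l\,(j+1)^r(l+1)^r3^{j+l}\big\}^{1/2}\le Cq(\delta).$$

The last step uses $\sqrt3<2$. In the same way, the first term contributes at most $\sigma_0\sum_jc_j\{pj(j+1)^r\}^{1/2}\le Cq(\delta)$. This proves (A-14).

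For small $\delta$, Theorem 2(b) and the first bound in (A-14) give

$$\rho_n\le C\Big\{\sup_{\mathcal K_\delta}|\xi_n(F)-\xi_n(g)|+q(\delta)(1+|\xi_n(g)|)+\delta\Big\}+o_P(1).$$

The expression in braces has expectation at most $C\{q(\delta)+\delta\}$. Markov's inequality completes the proof. □

### A.6 Proof of Proposition 1

Let $w=(e_1+e_2)/\sqrt2$, $g^\circ=h_3(x_1)+h_4(x_2)$ and $\gamma=10^{-6}$. Define

$$\mathcal T=\{\theta:\ |\beta_1'e_1|\ge0.99,\ |\beta_2'e_2|\ge0.99,\ R\le4+\gamma\}.$$

For unit vectors, $\langle h_j(a'X),h_j(b'X)\rangle=(a'b)^j$, and different degrees are orthogonal. On $\mathcal T$, we have $|\beta_1'\beta_2|\le1/2$ and $|\beta_d'w|\le0.9$. Hence

$$\eta_{1j}^2+\eta_{2j}^2\le2\|F_j\|^2,\qquad|\langle F_m,g_m\rangle|\le4(0.9)^m\|F_m\|.$$

It follows that

$$R\ge4+\tfrac12\|F-g^\circ\|^2-32(0.81)^m.$$

As $32(0.81)^{100}<\gamma$, every point of $\mathcal T$ has $R\ge4-\gamma$ and $\|F-g^\circ\|\le0.002$. In particular, $|\eta_{1m}|+|\eta_{2m}|\le0.004$ and $|\eta_{13}|,|\eta_{24}|\le1.5$.

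Take inner products of $F-g^\circ$ with $h_3(x_2)$ and $h_4(x_1)$, and use $|\beta_1'e_2|,|\beta_2'e_1|\le0.142$. This gives $|\eta_{23}|,|\eta_{14}|\le0.01$.

Suppose that a rotation from a point of $\mathcal T$ violates one of the two index constraints. It leaves $\eta$ unchanged, so the new error in degree 3 or 4 has norm at least $\sqrt{1-0.99^6}-0.01>0.23$. The new risk is then at least

$$(2-0.004)^2+0.23^2>4+\gamma.$$

Step 2 does not change the indexes. Thus the chain can leave $\mathcal T$ only by reaching a state with $R>4+\gamma$. Since $R(\theta^0)=4$, (A-2), (A-6) and a union bound show that, with probability tending to one, it starts in $\mathcal T$ and stays there for $e^{cn}$ sweeps.

On the other hand, $\delta_{2,m}\le1$, as is seen by fitting $h_3(x_1)+2h_m(w'x)$. Lemma 1 therefore gives $\pi(\mathcal T)\to0$.

Finally, on $\mathcal T$ we have $\|\nabla(F-g^\circ)\|\le\sqrt m\,(0.002)=0.02$. With $B=(e_1,e_2)$, the matrix $\Lambda$ of $g^\circ$ is $\operatorname{diag}(3,4)$, so $\Lambda\succeq I$ on $\mathcal T$. The proofs of Theorems 1(b) and 2(b) use accuracy only through (A-10), so their conclusions hold for this run. □
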